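\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the Maximal Error of Spectral Graph Bisection\\ with Many Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral bisection with one eigenvector can be far from optimal, and the usual remedy is to use $k$ eigenvectors. We determine what this gains in the worst case. On connected simple graphs of order $n$ and maximum degree at most $\Delta$, where $4\le\Delta<n$ and $2\le k\le cn$, the best median cut in the span of the first $k$ Laplacian eigenvectors, with ties broken by vertex label, has worst-case approximation ratio $\Theta(\Delta\min\{n,n^2/k^2\})$. The lower bound also holds for every rounding rule that sees only the spectrum and these eigenvectors and proposes at most $e^{n/100}$ bisections. We then let the $k$ eigenvectors be chosen anywhere in the spectrum. The additive error can still be of order $n^2$ for $k\le n/10$. Moreover, every sweep cut of every linear combination can miss the minimum conductance by a factor $\Omega(n/k)$ on weighted graphs, and by a factor $\Omega(n^{2/3}/k^{12})$ on simple graphs.
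\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C40, 05C50, 68W25

\section{Introduction and preliminaries}

The bisection problem asks for a division of the vertices of a graph into two halves with as few edges as possible between them. It is NP-hard \cite{GJS}, and a standard heuristic is to split the vertices at the median of a Fiedler vector \cite{Fiedler,PSL}. Cuts of this vector have good guarantees on bounded degree planar graphs if the threshold may be chosen freely \cite{ST}. For general graphs, Urschel and Zikatanov \cite{UZ} showed that the median cut can exceed the optimum by a constant multiple of $n^2$. A common response to such failures is to compute several eigenvectors and combine them \cite{HL,AKY}. With all $n$ eigenvectors every cut is available, so the question is how many are needed to make the method reliable.

For the first $k$ eigenvectors we answer this question up to a constant factor. On graphs of maximum degree at most $\Delta$, $4\le\Delta<n$, and for $k$ up to a small multiple of $n$, the worst-case approximation ratio is of order $\Delta\min\{n,n^2/k^2\}$ (Theorem~\ref{thm:first}). Thus $\sqrt n$ eigenvectors are no better than the Fiedler vector, up to a constant factor, and a constant ratio needs linearly many. We then show that choosing the $k$ eigenvectors freely from the whole spectrum does not repair the method. The additive error remains quadratic for $k\le n/10$ (Theorem~\ref{thm:anti}). Even if unbalanced cuts are accepted, linear combinations can lose a factor $\Omega(n/k)$ on weighted graphs (Theorem~\ref{thm:weighted}) and $\Omega(n^{2/3}/k^{12})$ on simple graphs (Theorem~\ref{thm:simple}). We do not claim that these last two bounds are sharp for all $k$.

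We now fix notation. Let $G=(V,E)$ be connected, with $V=\{1,\dots,n\}$. Graphs are simple unless called weighted. The Laplacian $L$ is given by
\[
\langle Ly,y\rangle=\sum_{uv\in E}w_{uv}(y_u-y_v)^2,
\]
with $w_{uv}=1$ for a simple graph. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $a(G)=\lambda_2$ is the algebraic connectivity. We write $U_k$ for the span of all eigenvectors with eigenvalue at most $\lambda_k$. The number, or total weight, of the edges between $W$ and $W^c$ is $F(W)$. The Rayleigh quotient of the centered indicator of $W$ gives
\begin{equation}\label{eq:fiedler}
F(W)\ge a(G)\,|W|\,|W^c|/n .
\end{equation}
A \emph{bisection} is a set of $\lfloor n/2\rfloor$ vertices, and $b(G)$ is the minimum of $F$ over bisections.

Given $y\in\R^n$, list the vertices by decreasing value of $y$, breaking ties by label. A \emph{sweep cut} of $y$ is a proper nonempty initial segment of this list. In particular, every nontrivial set $\{v\mid y_v>t\}$ is a sweep cut. The \emph{median cut} $C(y)$ is the initial segment of length $\lfloor n/2\rfloor$, and we put
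\[
b_k(G)=\min_{y\in U_k}F(C(y)).
\]
Some convention on ties is necessary, since with optimal tie-breaking the constant vector would solve the problem. Theorem~\ref{thm:first} also treats rules that do not follow our convention.

Cuts of different sizes are compared by
\[
\Phi_\mu(W)=\frac{F(W)}{\min\{\mu(W),\mu(W^c)\}},
\]
where $\mu$ is a positive weight on the vertices. The corresponding eigenvectors are the solutions of $Lg=\lambda\operatorname{diag}(\mu)g$. For $\mu=\bone$ we get the \emph{cut ratio} $\Phi$ and the ordinary eigenvectors, and this is our default. When $\mu$ is the degree we get the \emph{conductance} and the normalized eigenvectors. For regular graphs the two settings agree up to scale.

Throughout, $\|\cdot\|$ is the Euclidean norm, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

\section{Comparison: the first $k$ eigenvectors and optimal bisection}

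For one eigenspace, the maximal additive error was placed between $n^2/384$ and $n^2/2$ in \cite{UZ}. For several eigenvectors, the main earlier result is due to Guattery and Miller \cite[Theorem 7.2]{GM}. They showed that algorithms that classify each vertex by its entries in the first $n^\varepsilon$ eigenvectors, $\varepsilon<1/4$, can miss the optimal cut ratio by a factor $n^{1/4-\varepsilon}-1$. We borrow their idea of a reflection under which all low eigenvectors are even.

We start with the upper bound. It combines the projection argument used in subspace enumeration \cite{ABS} with a universal lower bound on $\lambda_{k+1}$, whose sharp form is due to Friedman \cite{Friedman}.

\begin{lemma}\label{lem:upper}
If $G$ has maximum degree at most $\Delta$ and $k<n$, then
$b_k(G)\le(1+8\Delta n^2/k^2)\,b(G)$.
\end{lemma}

\begin{proof}
Traversing a spanning tree gives a walk $v_1,\dots,v_p$, $p=2n-1$, that visits every vertex and uses no edge more than twice. The map $y\mapsto(y_{v_1},\dots,y_{v_p})$ does not decrease norms. The Laplacian form of the path $P_p$ at the image is at most $2\langle Ly,y\rangle$. By the min-max principle,
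\[
2\lambda_{k+1}(G)\ge\lambda_{k+1}(P_p)=4\sin^2\frac{\pi k}{2p}\ge\frac{k^2}{n^2}.
\]

Let $W$ be an optimal bisection and let $y$ be the orthogonal projection of $\bone_W$ on $U_k$. Then $\|\bone_W-y\|^2\le b(G)/\lambda_{k+1}$. Match the $t$ vertices $u\in W\setminus C(y)$ with the $t$ vertices $v\in C(y)\setminus W$. In each pair $y_u\le y_v$, so $(1-y_u)^2+y_v^2\ge1/2$. Hence $t\le2b(G)/\lambda_{k+1}\le4b(G)n^2/k^2$. Finally, $F(C(y))\le b(G)+2t\Delta$.
\end{proof}

For the lower bound we need expanders of every order and density. There is an absolute $\eta\in(0,1]$ such that, whenever $3\le d<h$, some graph $H$ of order $h$ and maximum degree at most $d$ has $a(H)\ge\eta d$. For $d<12$ this follows from the existence of cubic expanders of all large even orders \cite{HLW}, with one edge subdivided for odd $h$ and a path used for small $h$. For $d\ge12$, put $s=\lfloor d/6\rfloor$ and take such a graph of order $\lfloor h/s\rfloor$. Replace its vertices by independent sets of sizes between $s$ and $2s$, and its edges by complete bipartite graphs. Splitting a vector into its means on these sets and a remainder shows that the result has algebraic connectivity at least $cs$.

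Let $H$ have order $h$ and $a(H)\ge\eta$, and let $1\le j\le r\le h$. We define a graph $G(H,r,j,p)$ of order $2h+jp$. Take two copies $H_1,H_2$ of $H$, and call corresponding vertices \emph{twins}. Mark $r$ pairs of twins. For $j$ of these pairs, take a new path with $p$ vertices and join its first vertex to both twins. In each of the other marked pairs, join the twins by an edge. Twins receive consecutive labels.

Exchanging all twins is an automorphism. Every eigenspace therefore splits into an \emph{even} part, on which twins agree, and an \emph{odd} part.

\begin{lemma}\label{lem:odd}
Every odd eigenvector of $G(H,r,j,p)$ has eigenvalue at least $\eta r/(3h)$.
\end{lemma}

\begin{proof}
An odd vector equals $f$ on $H_1$, $-f$ on $H_2$, and $0$ on the paths. Let $\Sigma$ be the sum of $f_v^2$ over the marked vertices of $H_1$. The Rayleigh quotient is at least $(\langle L(H)f,f\rangle+\Sigma)/\|f\|^2$. Write $f=t\bone+g$ with $g\perp\bone$. Then $rt^2\le2\Sigma+2\|g\|^2$, and so
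\[
\|f\|^2=ht^2+\|g\|^2\le\frac{3h}{r}\big(\Sigma+\|g\|^2\big)
\le\frac{3h}{\eta r}\big(\Sigma+\langle L(H)f,f\rangle\big).\qedhere
\]
\end{proof}

A single long path supplies enough small eigenvalues to push all odd eigenvectors out of $U_k$.

\begin{lemma}\label{lem:path}
Let $k\le\sqrt\eta\,p/6$, $r=1+\lfloor30hk^2/(\eta p^2)\rfloor$ and $G=G(H,r,1,p)$. Then every vector in $U_k$ is even, and $b(G)\le r+1$. Every bisection $W$ with $\big||W\cap H_1|-|W\cap H_2|\big|\le p$ satisfies
\begin{equation}\label{eq:bad}
F(W)\ge a(H)\Big(\frac h2-\frac{2p^2}{h}\Big).
\end{equation}
In particular, \eqref{eq:bad} holds for the median cut of every $y\in U_k$.
\end{lemma}

\begin{proof}
The assumption on $k$ ensures that $r\le h$. The principal submatrix of $L$ on the last $p-1$ vertices of the path is bounded above by the tridiagonal matrix with entries $-1,2,-1$. By interlacing,
\[
\lambda_k\le4\sin^2\frac{\pi k}{2p}\le\frac{\pi^2k^2}{p^2}<\frac{\eta r}{3h}.
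\]
So $U_k$ is even by Lemma~\ref{lem:odd}. The set consisting of $H_1$ and the last $\lfloor p/2\rfloor$ vertices of the path is a bisection that cuts $r+1$ edges.

For any bisection $W$, the numbers $t_i=|W\cap H_i|$ satisfy $|t_1+t_2-h|\le p$. If also $|t_1-t_2|\le p$, then $|t_i-h/2|\le p$. Applying \eqref{eq:fiedler} in $H_1$ and in $H_2$ gives \eqref{eq:bad}. For even $y$, twins are adjacent in the ordering, so $C(y)$ separates at most one pair.
\end{proof}

\begin{theorem}\label{thm:first}
Let $\mathcal G_{n,\Delta}$ be the set of connected simple graphs on $\{1,\dots,n\}$ with maximum degree at most $\Delta$. There are absolute constants $c,C>0$ such that the following hold for $4\le\Delta<n$ and $2\le k\le cn$.
\begin{enumerate}
\item The worst-case ratio satisfies
\[
c\,\Delta\min\Big\{n,\frac{n^2}{k^2}\Big\}\le
\max_{G\in\mathcal G_{n,\Delta}}\frac{b_k(G)}{b(G)}
\le9\,\Delta\min\Big\{n,\frac{n^2}{k^2}\Big\}.
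\]
\item Consider any rule that receives the spectrum of $L$ and the eigenspaces with eigenvalue at most $\lambda_k$, and returns at most $e^{n/100}$ bisections. For some $G\in\mathcal G_{n,\Delta}$, each of them cuts at least $c\,\Delta\min\{n,n^2/k^2\}\,b(G)$ edges.
\item Without a restriction on the degree,
\[
\frac{n^2}{8}-Ckn\le\max_{G\in\mathcal G_{n,n-1}}\big(b_k(G)-b(G)\big)\le\frac{n^2}{8}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $n\ge2/c$, we may assume that $n$ is large. The upper bound in (1) follows from Lemma~\ref{lem:upper}, together with $b(G)\ge1$ and $|E|\le\Delta n/2$.

For the lower bound, choose $p\in\{\lfloor n/10\rfloor,\lfloor n/10\rfloor+1\}$ so that $h=(n-p)/2$ is an integer. Then $p\le h/4$. Let $H$ be an expander as above with $d=\min\{\Delta,h\}-1\ge\Delta/3$. The graph $G$ of Lemma~\ref{lem:path} lies in $\mathcal G_{n,\Delta}$ and has $b(G)\le2+Ck^2/n$. The right side of \eqref{eq:bad} is at least $\eta\Delta h/8$. This proves (1).

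For (2), exchange the two labels in each pair of twins of this graph independently with probability $1/2$. All vectors of $U_k$ are even, so the input to the rule does not change. For a fixed set of labels $W$, the difference $|W\cap H_1|-|W\cap H_2|$ is a sum of at most $h$ independent random signs. By Hoeffding's inequality, its absolute value exceeds $p$ with probability at most $2e^{-p^2/(2h)}<e^{-n/100}$. Hence, for some labeling, every returned bisection satisfies \eqref{eq:bad}.

For (3), take $H=K_h$ and the least $p\ge6k/\sqrt\eta$ with $n-p$ even. Since $a(K_h)=h$, the error is at least $h^2/2-2p^2-(h+1)\ge n^2/8-Ckn$. Conversely, let $W,W'$ be any two bisections. An edge cut by $W'$ and not by $W$ lies inside $W$ or inside $W^c$. There are at most $\lfloor|W|^2/4\rfloor+\lfloor|W^c|^2/4\rfloor\le n^2/8$ such edges.
\end{proof}

The same family also improves the bound of Guattery and Miller in their own setting. For $k=n^\varepsilon$ the factor rises to order $n^{(1-\varepsilon)/2}$, and every $\varepsilon<1$ is allowed.

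\begin{theorem}\label{thm:GM}
For $2\le k\le h$ and $h\ge4$ there is a graph of order $n\asymp h$ and maximum degree at most $4$ with the following property. Every cut that keeps together any two vertices on which all vectors of $U_k$ agree has cut ratio at least $c\sqrt{n/k}$ times the optimum.
\end{theorem}

\begin{proof}
Take $G(H,k,k,p)$ with $d=3$ and $p=\lceil\sqrt{30h/(\eta k)}\,\rceil$. One test vector on each path gives $\lambda_k\le\pi^2/p^2<\eta k/(3h)$. So $U_k$ is even, and the cut $W$ keeps twins together. Passing to the complement if necessary, suppose that $W$ contains $t\le h/2$ pairs. Let $t'$ be the number of paths that meet $W$ and are attached to a pair outside $W$. Then $F(W)\ge\eta t+t'$ by \eqref{eq:fiedler}, and $|W|\le(p+2)(t+t')$. Thus $\Phi(W)\ge\eta/(p+2)$, whereas $\Phi(H_1)=k/h$.
\end{proof}

\section{Comparison: arbitrary eigenvectors and optimal bisection}

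In the examples above, the missing information lies in an eigenvector further up the spectrum. The same is true of the example in \cite{UZ}, where the good bisection is itself an eigenvector. We now give a graph on which no choice of $n/10$ eigenvectors is enough.

For $n=2m$, let $A_n$ be the graph in which $i<j$ are adjacent exactly when $j$ is even. This is the connected antiregular graph, and it has $m^2$ edges. Its spectral decomposition is well known (see \cite{Merris,BSS}). For $2\le j\le n$, put
\[
\varphi^{(j)}=e_1+\dots+e_{j-1}-(j-1)e_j .
\]
The Laplacian of the star joining $i$ to $1,\dots,i-1$ multiplies $\varphi^{(j)}$ by $0$, $j$ or $1$, according as $i<j$, $i=j$ or $i>j$. Hence $\varphi^{(2s)}$ has eigenvalue $m+s$ and $\varphi^{(2s+1)}$ has eigenvalue $m-s$. In particular, the spectrum is simple.

\begin{lemma}\label{lem:anti}
Let $W$ be a bisection of $A_n$, let $x=\bone_W-\bone_{W^c}$, and let $X_j=x_1+\dots+x_j$. Then
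\[
F(W)=\frac{n^2}{8}-\frac14\sum_{s=1}^m(x_{2s}-x_{2s-1})X_{2s-1}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_0$ and $\Sigma_1$ be the sums of $x_jX_{j-1}$ over even and over odd $j$. Then $F(W)=(m^2-\Sigma_0)/2$. We have $\Sigma_0+\Sigma_1=(X_n^2-n)/2=-m$. Since $X_{2s-2}=X_{2s-1}-x_{2s-1}$, we also have $\Sigma_0-\Sigma_1=m+\sum_s(x_{2s}-x_{2s-1})X_{2s-1}$. Adding these identities gives the result.
\end{proof}

\begin{theorem}\label{thm:anti}
Let $8$ divide $n$. Let $g_1,\dots,g_k$ be any Laplacian eigenvectors of $A_n$, let $\Psi:\R^k\to\R$ be any function, and put $y_v=\Psi(g_1(v),\dots,g_k(v))$. Then
\[
F(C(y))-b(A_n)\ge\frac{n(n-8k-12)}{32}.
\]
\end{theorem}

\begin{proof}
Each eigenvector takes different values on at most one of the pairs $\{2s-1,2s\}$. So $y$ does this on at most $k$ pairs, and $C(y)$ separates at most $k+1$ pairs. As $|X_j|\le n/2$, Lemma~\ref{lem:anti} gives $F(C(y))\ge n^2/8-(k+1)n/4$.

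Now let $W$ consist of $1,\dots,n/4$ and the even vertices in $(n/4,3n/4]$. It separates $n/4$ pairs, each with $x_{2s}-x_{2s-1}=2$ and $X_{2s-1}=n/4-1$. Thus $b(A_n)\le3n^2/32+n/8$.
\end{proof}

\section{Comparison: arbitrary eigenvectors and optimal cuts of weighted graphs}

We turn to multiplicative error, and we allow the spectral cut to be unbalanced. Gunluk and Oliveira \cite{GO} recently analyzed Miller's proposal to sweep each eigenvector separately. They proved that it can miss the minimum conductance by a factor $\Omega(n)$ on weighted graphs and $\Omega(n^{1/6})$ on simple graphs. They asked whether considering $k(n)$ eigenvectors at a time can give a factor $O(\log n)$. We show that, for sweeps of linear combinations, this requires $k=\Omega(n/\log n)$.

As in \cite{GO}, we place a good cut in a multiple eigenspace, rotate the basis, and split the eigenvalue by a small perturbation. Their eigenspace has dimension three, and two of the rotated vectors span the cut. Here the eigenspace is large, and the whole eigenbasis is chosen to resist sparse combinations. The rotation comes from a standard argument of Kashin type \cite{Kashin}.

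\begin{lemma}\label{lem:kashin}
There is $\gamma>0$ such that, for all large $N$, there are $u_1,\dots,u_N\in\R^N$, orthogonal to $\bone$, with $\langle u_i,u_j\rangle=\delta_{ij}-1/N$ and the following property. Every linear combination $z$ of at most $\gamma N$ of them has at least $N/64$ entries that are at least $\|z\|/(8\sqrt N)$.
\end{lemma}

\begin{proof}
Let $R$ be a uniformly random orthogonal map of $\bone^\perp$, and let $u_i=R(e_i-\bone/N)$. Fix a unit vector $v\in\bone^\perp$. Comparison with a standard Gaussian vector in $\bone^\perp$ gives $\mathbb E\|Rv\|_1\ge\sqrt{2N/\pi}$. The $\ell^1$ norm is $\sqrt N$-Lipschitz. By concentration on the sphere \cite[Theorem 5.1.4]{Vershynin}, $\|Rv\|_1\ge\frac34\sqrt N$ except with probability $2e^{-cN}$.

Put $t=\lfloor\gamma N\rfloor$. The unit sphere in the span of any $t$ vectors $e_i-\bone/N$ has a $\frac14$-net of at most $9^t$ points. For small $\gamma$ and large $N$ we have $2\binom Nt9^te^{-cN}<1$. So for some $R$, every $z$ in the statement satisfies $\|z\|_1\ge\frac12\sqrt N\|z\|$.

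Since $z\perp\bone$, its positive entries sum to at least $\sqrt N\|z\|/4$. Those that are at least $\|z\|/(8\sqrt N)$ therefore sum to at least $\sqrt N\|z\|/8$. For $z\ne0$, the Cauchy--Schwarz inequality shows that there are at least $N/64$ of them. The case $z=0$ is trivial.
\end{proof}

Given $k,\ell\ge1$, choose $N\asymp k$ so large that the lemma applies, $k+1\le\gamma N$, and $N>1024k$. Let $A$ be the tree with a center $o$ and $N$ legs of $\ell$ vertices each. We write $(s,j)$ for the vertex of leg $j$ at distance $s$ from $o$. Let $B$ be a clique of the same order $m=N\ell+1$, and put $x=\bone_B-\bone_A$.

Let $T$ be the $\ell\times\ell$ tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Let $\psi_1,\dots,\psi_\ell$ be orthonormal eigenvectors of $T$, starting with
\[
\psi_1(s)=\frac{2}{\sqrt{2\ell+1}}\sin\frac{\pi s}{2\ell+1},
\qquad\text{with eigenvalue}\quad
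\nu=4\sin^2\frac{\pi}{4\ell+2}\le\frac{5}{2\ell^2}.
\]
With $\beta=\nu/m$, define
\[
L_0=L(A)+L(B)+\beta L(K_{A\cup B})+\beta L(K_{A,B}),
\]
where $K_{A\cup B}$ is complete and $K_{A,B}$ is complete bipartite. For $z\in\R^N$ orthogonal to $\bone$, let $\psi\otimes z$ take the value $\psi(s)z_j$ at $(s,j)$ and $0$ elsewhere. Then $L_0(\psi\otimes z)=(T\psi+3\nu\psi)\otimes z$ and $L_0x=4\nu x$. Thus $L_0$ has the following orthonormal eigenbasis.
\begin{enumerate}
\item The normalized constant vector.
\item The vectors $x/\sqrt{2mN}+\psi_1\otimes u_i$, $1\le i\le N$, with eigenvalue $4\nu$.
\item The vectors $\psi_t\otimes\big(u_i+u_N/(\sqrt N-1)\big)$, for $2\le t\le\ell$ and $1\le i<N$.
\item An eigenbasis of the remaining space. These vectors are orthogonal to $x$, and their value at $(s,j)$ does not depend on $j$.
\end{enumerate}
Let $L_*=L_0+\sum_\varphi\delta_\varphi\varphi\varphi^T$. The sum runs over the nonconstant basis vectors, and the numbers $\delta_\varphi\in(0,\beta)$ are chosen to make the spectrum simple. The perturbation annihilates $\bone$ and changes each entry by less than $\beta$. So $L_*$ is the Laplacian of a weighted graph $G_*$, and its eigenvectors are exactly those listed, up to scale. In $G_*$ the edges of the tree and of the clique have weight at least $1$, and
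\begin{equation}\label{eq:B}
\Phi(B)\le3\beta m=3\nu\le8/\ell^2 .
\end{equation}

\begin{lemma}\label{lem:spider}
Let $f\ne0$ be a linear combination of $\bone$ and at most $k$ eigenvectors of $G_*$. Let $W$ be a proper nonempty set with $f\ge0$ on $W$ and $f\le0$ on $W^c$. Then $\Phi(W)\ge1/(128\ell)$.
\end{lemma}

\begin{proof}
If $W$ splits $B$, then $\Phi(W)\ge(m-1)/m$. Otherwise, replacing $(f,W)$ by $(-f,W^c)$ if necessary, we may assume $B\subset W$. If $o\in W$, every leg that meets $W^c$ accounts for a cut edge, so $\Phi(W)\ge1/\ell$. If $o\notin W$ and at least $N/64$ legs meet $W$, then $\Phi(W)\ge N/(64m)\ge1/(128\ell)$.

It remains to exclude the case in which $o\notin W$ and fewer than $N/64$ legs meet $W$. Write $f(s,\cdot)=\alpha_s\bone+z_s$ with $z_s\perp\bone$. Each $z_s$ is a combination of at most $k+1$ of the $u_i$. By Lemma~\ref{lem:kashin}, it has an entry of at least $\|z_s\|/(8\sqrt N)$ on a leg that misses $W$. Hence $\alpha_s\le-\|z_s\|/(8\sqrt N)$, and
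\begin{equation}\label{eq:overlap}
\langle f,x\rangle=\sum_{v\in B}f(v)-f(o)-N\sum_s\alpha_s\ge\frac{\sqrt N}{8}\sum_s\|z_s\|.
\end{equation}

Let $\kappa\in\R^N$ be the vector of coefficients of $f$ on the basis vectors of type (2). It has at most $k$ nonzero entries, and $\sum_s\psi_1(s)z_s=\sum_i\kappa_iu_i$. Therefore
\[
\sqrt{2/\ell}\,\sum_s\|z_s\|\ge\Big\|\sum_i\kappa_iu_i\Big\|\ge\sqrt{1-k/N}\,\|\kappa\|\ge\|\kappa\|/\sqrt2 .
\]
With \eqref{eq:overlap}, this gives
\[
\frac{\sqrt{N\ell}}{16}\|\kappa\|\le\langle f,x\rangle=\sqrt{2m/N}\sum_i\kappa_i\le2\sqrt{k\ell}\,\|\kappa\|.
\]
As $N>1024k$, we get $\kappa=0$ and $\langle f,x\rangle=0$. The terms $f(v)$, $-f(o)$ and $-N\alpha_s$ in \eqref{eq:overlap} are nonnegative, so they all vanish, and then so do the $z_s$. Thus $f=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:weighted}
For all integers $k,\ell\ge1$ there is a regular weighted graph of order $n\asymp k\ell$, with a bisection $S$, such that every sweep cut $W$ of every linear combination of any $k$ eigenvectors satisfies
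\[
\Phi(W)\ge\frac{\ell}{1024}\,\Phi(S)\ge c\,\frac nk\,\Phi(S).
\]
Since the graph is regular, the same holds for conductance and normalized eigenvectors.
\end{theorem}

\begin{proof}
Replace each vertex $v$ of $G_*$, of weighted degree $d_v$, by two copies joined by an edge of weight $D-d_v$. Here $D$ is so large that all these weights exceed $2m$. Replace each edge of $G_*$ by the four edges between the copies of its ends, each with half the weight. The new graph is $D$-regular. Give the labels $1$ and $n$ to two copies of one vertex, and let $S$ consist of the copies of the vertices of $B$.

A cut that separates two copies has cut ratio at least $1$. This covers all sweep cuts of constant vectors. Any other cut has the same cut ratio as the corresponding cut of $G_*$. Let $W$ be such a cut, and suppose it is a sweep cut of a nonconstant combination $y$. Subtract a constant from $y$ to obtain $f$ with $f\ge0$ on $W$ and $f\le0$ on $W^c$. Averaging over copies sends each eigenvector to an eigenvector of $G_*$ or to zero. The average of $f$ obeys the same inequalities, and it is nonzero because two copies never have strictly opposite signs. Lemma~\ref{lem:spider} and \eqref{eq:B} complete the proof.
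\end{proof}

For bounded $k$ this order is optimal, because the sweep of the normalized Fiedler vector is an $O(n)$-approximation \cite{KLLOT}.

\section{Comparison: arbitrary eigenvectors and optimal cuts of simple graphs}

The passage to simple graphs in \cite{GO} rounds the weights and subdivides the resulting parallel edges. We use a different construction, which raises the exponent from $1/6$ to $2/3$ and allows combinations of eigenvectors. It rests on two observations. First, a chain of $q^2$ complete bipartite graphs $K_{q,q}$ has the electrical resistance of one edge, but cutting it costs $q^2$ edges. Second, as Bruck observed \cite{Bruck}, a Boolean function with small Fourier coefficients is not the sign of a short sum of characters.

Fix integers $k\ge1$ and $q\ge10^6k^2$. Let $d$ be the least integer with $2^d\ge4k$, and put
\[
M=2^{2d+1},\qquad Q=1000M^5q^3 .
\]
Then $32k^2\le M<128k^2$ and $q\ge1000M$. Let $\Gamma$ be the multigraph on $\mathbb F_2^{2d+1}$ consisting of the complete graph and $2^i$ further edges between $\omega$ and $\omega+e_i$, for $0\le i\le2d$. It has fewer than $M^2$ edges. For $a\ne0$, the character $\chi_a(\omega)=(-1)^{a\cdot\omega}$ is a Laplacian eigenvector with eigenvalue
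\[
\theta_a=M+2\sum_ia_i2^i\le3M-2 .
\]
These eigenvalues differ from each other by at least $2$. Expanding each factor separately shows that
\[
\xi(\omega)=(-1)^{\omega_0+\omega_1\omega_2+\dots+\omega_{2d-1}\omega_{2d}}
=\sum_{a:\,a_0=1}\widehat\xi_a\chi_a(\omega),\qquad|\widehat\xi_a|=2^{-d}.
\]

To build the simple graph $G$, replace each $\omega$ by a clique $V_\omega$ of order $Q$. Replace each edge $\omega\omega'$ with $\xi(\omega)\ne\xi(\omega')$ by one edge between $V_\omega$ and $V_{\omega'}$. Replace every other edge by a \emph{tube}. This consists of layers $Z_0,\dots,Z_{q^2}$ of $q$ vertices each, with consecutive layers completely joined. The end layers satisfy $Z_0\subset V_\omega$ and $Z_{q^2}\subset V_{\omega'}$, and the \emph{inner} layers are new vertices. All end layers and all ends of single edges are chosen disjoint.

Let $S$ consist of the cliques with $\xi=1$ and the tubes between them, and put $x=\bone_S-\bone_{S^c}$. Translation by $e_0$ lifts to an automorphism of $G$ that exchanges $S$ and $S^c$. So $S$ is a bisection, and $F(S)\le M^2$.

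For the rest of the section, $\mu$ is either $\bone$ or the degree, $\langle f,g\rangle_\mu=\sum_v\mu_vf_vg_v$, and eigenvectors are solutions of $Lg=\lambda\operatorname{diag}(\mu)g$.

\begin{lemma}\label{lem:cert}
For any $k$ eigenvalues there is a vector $w$ with $\|w-x\|_\infty\le1/2$ that is $\mu$-orthogonal to their eigenspaces and to $\bone$.
\end{lemma}

\begin{proof}
Let $z$ satisfy $\langle Lz,z\rangle=1$ and $\langle z,\bone\rangle_\mu=0$, and let $\bar z_\omega$ be its arithmetic mean on $V_\omega$. On $V_\omega$ we have $|z-\bar z_\omega|\le Q^{-1/2}$. By the Cauchy--Schwarz inequality, the means of $z$ on two layers of a tube differ by at most $1$. The value at an inner vertex differs from the mean on an adjacent layer by at most $1$. Any two cliques are joined by an edge or a tube. So any two clique means differ by at most $3$, and every value is within $3$ of a clique mean. Since $z$ takes both signs,
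\begin{equation}\label{eq:sup}
\|z\|_\infty\le9 .
\end{equation}

For $a_0=1$, let $u_a$ equal $\chi_a(\omega)$ on $V_\omega$ and be linear in the layer index along each tube. Then $\|u_a\|_\infty=1$ and $x=\sum_a\widehat\xi_au_a$. The automorphism above sends $u_a$ to $-u_a$, so $\langle u_a,\bone\rangle_\mu=0$.

Each edge $\omega\omega'$ of $\Gamma$ contributes to $\langle Lu_a,z\rangle$ the product of $\chi_a(\omega)-\chi_a(\omega')$ and the difference of the means of $z$ at the two ends of the corresponding edge or tube. Replacing these means by clique means gives
\[
\Big|\langle Lu_a,z\rangle-\theta_a\sum_\omega\chi_a(\omega)\bar z_\omega\Big|\le4M^2Q^{-1/2}.
\]
Put $m_0=Q$ if $\mu=\bone$, and $m_0=Q(Q-1)$ if $\mu$ is the degree. In both cases $\mu$ is the sum of a uniform measure of mass $m_0$ on each clique and a nonnegative remainder of total mass at most $m_0M^2q^3/Q$. With $\sigma=\theta_a/m_0$, the bound \eqref{eq:sup} yields
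\[
\big|\langle Lu_a,z\rangle-\sigma\langle u_a,z\rangle_\mu\big|
\le\frac{4M^2}{\sqrt Q}+\frac{27M^3q^3}{Q}\le\frac1{27M^2}.
\]

Expand $u_a=\sum_j\alpha_jg_j$ in $\mu$-orthonormal eigenvectors with eigenvalues $\lambda_j>0$. Maximizing over $z$ gives
\[
\sum_j\frac{(\lambda_j-\sigma)^2}{\lambda_j}\,\alpha_j^2\le\frac{1}{(27M^2)^2}.
\]
Let $w_a$ be the part of the expansion with $\lambda_j$ in the interval $I_a=\{\lambda:|m_0\lambda-\theta_a|<1\}$. Outside $I_a$ we have $\lambda_j/|\lambda_j-\sigma|\le1+\theta_a\le3M$. The Laplacian form of $u_a-w_a$ is therefore at most $(9M)^{-2}$. By \eqref{eq:sup}, $\|u_a-w_a\|_\infty\le1/M$.

The intervals $I_a$ are disjoint and do not contain $0$. Let $w=\sum\widehat\xi_aw_a$, omitting the at most $k$ indices $a$ for which $I_a$ contains a given eigenvalue. Then $w$ has the required orthogonality, and $\|w-x\|_\infty\le k2^{-d}+2^d/M\le1/2$.
\end{proof}

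A cheap cut may differ from $S$ on a few layers. The next lemma shows that a short combination of eigenvectors, once averaged over layers, cannot concentrate there.

\begin{lemma}\label{lem:flat}
Let $X$ be a union of at most $q/4$ inner layers. Let $g$ be an eigenvector that is constant on each inner layer, with $\langle g,g\rangle_\mu=1$. Then
\[
\|g\|_\infty\sum_{v\in X}\mu_v|g_v|\le45/\sqrt q .
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the eigenvalue. The layer means $p(s)$ of $g$ along a tube satisfy
\[
p(s-1)+p(s+1)=2\tau p(s),\qquad0<s<q^2 .
\]
Here $\tau=1-\lambda$ if $\mu$ is the degree, and $\tau=1-\lambda/(2q)$ if $\mu=\bone$. If $|\tau|>1$, then $|p|$ is convex and is largest at an end layer.

Suppose $|\tau|\le1$. Then $p(s)=2T_j(\tau)p(s\pm j)-p(s\pm2j)$, where the Chebyshev polynomial $T_j$ satisfies $|T_j(\tau)|\le1$. For an inner layer $s$, one choice of sign keeps us among the inner layers for all $1\le j\le\lfloor(q^2-2)/4\rfloor$. Averaging over these $j$ gives
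\begin{equation}\label{eq:flat}
|p(s)|\le\frac9q\Big(\sum_{0<t<q^2}p(t)^2\Big)^{1/2}.
\end{equation}

Let $\mu$ be the degree. Then $\lambda\in[0,2]$, so $|\tau|\le1$. An inner layer has measure $2q^2$, so \eqref{eq:flat} gives $|g|\le9q^{-2}$ on inner layers. On the cliques $|g|\le(Q-1)^{-1/2}\le q^{-3/2}$. As $\mu(X)\le q^3/2$, the claim follows.

Let $\mu=\bone$. Write $L$ as the Laplacian of the cliques plus a remainder $L'$, whose norm is at most $4q$. If $\lambda\ge Q/2$, we use $\lambda g=L'g$ on the inner vertices. This gives $\sum_X|g_v|\le\sqrt{|X|}\cdot8q/Q\le1/q$, while $\|g\|_\infty\le1$.

If $\lambda<Q/2$, project the eigenvalue equation on the vectors that are supported on the cliques and have zero sum on each. The projection of $g$ has norm at most $4q/(Q-\lambda)\le8q/Q$. Hence $|g|\le Q^{-1/2}+8q/Q\le q^{-3/2}$ on the cliques. By convexity or by \eqref{eq:flat}, $\|g\|_\infty\le9q^{-3/2}$. As $|X|\le q^2/4$, the claim follows again.
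\end{proof}

\begin{theorem}\label{thm:simple}
For all integers $k\ge1$ and $q\ge10^6k^2$ there is a connected simple graph of order $n\asymp k^{12}q^3$, with a bisection $S$, such that every sweep cut $W$ of every linear combination of any $k$ eigenvectors satisfies
\[
\Phi_\mu(W)\ge c\,\frac{n^{2/3}}{k^{12}}\,\Phi_\mu(S).
\]
This holds both for the cut ratio with ordinary eigenvectors and for the conductance with normalized eigenvectors.
\end{theorem}

\begin{proof}
Take the graph above, with the labels $1$ and $n$ in the same clique. We have $MQ\le n\le2MQ$ and $\Phi_\mu(S)\le2M^2/\mu(V)$. Since $q^2/M^2\asymp n^{2/3}/k^{12}$, it suffices to prove that $\Phi_\mu(W)\ge q^2/(2\mu(V))$. This is immediate if $F(W)\ge q^2/4$, so assume $F(W)<q^2/4$.

No clique is split by $W$. If one layer has at least half of its vertices in $W$ and an adjacent layer has at most half, then at least $q^2/4$ edges are cut. So all layers of a tube have a strict majority on the same side of the cut. In particular, the cliques of $S$ lie on one side, and so do the cliques of $S^c$. A vertex in the minority of its layer has at least $q$ cut edges to majority vertices. The number $t$ of minority vertices therefore satisfies $t\le F(W)/q<q/4$.

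If all cliques lie on one side of the cut, the other side consists of the $t$ minority vertices. It has measure at most $2qt$, so $\Phi_\mu(W)\ge1/2$, which is enough.

We finally exclude the case in which $W$ separates the cliques of $S$ from those of $S^c$. Let $X$ be the union of the layers that contain a minority vertex. Subtracting a constant from the given combination and changing its sign if necessary, we obtain a vector whose product with $x$ is nonnegative at every vertex outside $X$. Let $f$ be obtained from it by averaging over each inner layer. Then $x_vf_v\ge0$ for $v\notin X$. Also $f\ne0$. Otherwise all clique vertices would be tied and hence ordered by label. Since $1$ and $n$ lie in the same clique, $W$ would then contain all the cliques or none.

Permutations within inner layers are automorphisms, so averaging preserves eigenspaces. Thus $f=\sum_i\langle f,g_i\rangle_\mu g_i$ for at most $k+1$ $\mu$-orthonormal eigenvectors $g_i$ that are constant on inner layers, at most $k$ of them nonconstant. Put $\Lambda=\sum_v\mu_v|f_v|>0$. Then $|\langle f,g_i\rangle_\mu|\le\Lambda\|g_i\|_\infty$, and Lemma~\ref{lem:flat} gives
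\[
\sum_{v\in X}\mu_v|f_v|\le\frac{45(k+1)}{\sqrt q}\,\Lambda\le\frac\Lambda5 .
\]
Let $w$ be given by Lemma~\ref{lem:cert} for the nonzero eigenvalues of the $g_i$. Then
\[
0=\langle f,w\rangle_\mu\ge\frac12\cdot\frac{4\Lambda}5-\frac32\cdot\frac\Lambda5>0,
\]
a contradiction.
\end{proof}

All bisections have the same size, so the cut ratio bounds in Theorems~\ref{thm:weighted} and~\ref{thm:simple} are also lower bounds on $F(C(y))/b(G)$ for every linear combination $y$ of $k$ Laplacian eigenvectors.

\end{document}
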